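# A universal law for the peak of the Boolean mean dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Demyanenko, Feinauer, Malatesta and Saglietti found that the Boolean mean dimension (BMD) of a trained network peaks at the interpolation threshold, together with the test error. Their evidence is a replica computation for random features and experiments on other architectures. We prove a law that holds for every architecture and every training algorithm. Suppose that a model with $R$ nats of capacity per example fits, with unit margin, $P=D^{\kappa}$ noisy labels on the $D$-dimensional cube. Then its total influence, the numerator of the BMD, is asymptotically at least $\lceil\kappa\rceil\Lambda_\eta(R)$. Here $\eta$ is the noise level and $\Lambda_\eta$ is an explicit Gaussian capacity, which diverges at the information-theoretic interpolation threshold $R_c$. For non-integer $\kappa$ the bound is attained at every $R$ and $\eta$. For noisy multi-index teachers we also determine the peak exactly: the least possible BMD of a saturating interpolant diverges as $(R-R_c)^{-1}$, with an amplitude given by an isoperimetric functional of the teacher. The same argument fixes the test error at the threshold.

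## 1 Introduction

The test error of a neural network often peaks when the network is just large enough to fit its training set [1]. Demyanenko et al. [2] observed a second peak at the same place, in the mean interaction order of the learned function on uniform binary inputs. They computed this Boolean mean dimension for the random feature model and saw the same behavior in multilayer perceptrons and ResNets.

That such different models behave alike suggests a cause which does not depend on the architecture. We therefore ask whether *every* model with barely enough capacity to memorize its labels must be sensitive to its inputs, and how sensitive it must be.

Concentration of measure, which controls worst-case sensitivity [3], does not settle this question. The BMD is an average, and a function can fit its training set with narrow spikes that an average does not see. However, placing a narrow spike on a training point costs information, and a model near its threshold has none to spare.

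In the present work we solve the resulting trade-off. The least total influence of an interpolant is the product of an integer, set by the number of samples, and a Gaussian capacity, set by the information per sample (Theorem 4.1). In a teacher-student setting we obtain the exponent and the amplitude of the BMD peak (Theorem 4.2). The main text states the results and sketches the derivation. Complete proofs are in the Supplemental Material.

## 2 Related works

### 2.1 Double Descent beyond Solvable Models

Exact double descent curves are known for random features [4, 5]. Lower bounds on the test error are known for general models that are linear in their parameters [6, 7]. Manoj and Srebro [8] measure size by description length, as we do. They show that memorizing labels flipped with probability $\eta$ costs the binary entropy of $\eta$ per example, and that the shortest interpolant has test error $2\eta(1-\eta)$. See also [9]. The location of our threshold and our statement on the test error are versions of these results, which do not address input sensitivity.

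### 2.2 Sensitivity and Model Size

The law of robustness of Bubeck and Sellke [3] bounds the Lipschitz constant of an interpolant from below. Recent versions cover two-layer networks with unbounded weights [10] and the mean distance to the decision boundary [11]. Bubeck and Sellke point out that the mean squared gradient can be made exponentially small, and ask which notions of smoothness trade off with size. Dohmatob [12] bounds the mean squared gradient for random feature and tangent kernel models.

These bounds hold up to constant or logarithmic factors. For the Boolean mean squared gradient we obtain the exact trade-off, with no assumption on the architecture.

### 2.3 Limits of Low-Degree Polynomials

Gaussian polynomials of bounded degree decompose into nearly independent, nearly Gaussian pieces [13]. Herry, Malicet and Poly [14] characterize the limit laws of polynomials in independent variables. Jones [15] describes the ultraproduct of Gaussian polynomials in terms of graded Gaussian variables. Appendix B is a Boolean counterpart of his construction and uses the same primitive subspaces and flattenings. We prove it in full, because we need to keep track of influential coordinates and of the total influence.

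## 3 Mean Dimension and Gaussian Capacity

### 3.1 Mathematical Definition

Let $\langle\cdot\rangle$ be the uniform average on $\{-1,1\}^D$. For $f=\sum_S\hat f_S\chi_S$, with $\chi_S=\prod_{i\in S}x_i$, let $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$. The total influence [16], the variance and the BMD are

$$I_f=\sum_i\langle(\partial_if)^2\rangle=\sum_S|S|\hat f_S^2,\qquad \sigma_f^2=\langle f^2\rangle-\langle f\rangle^2,\qquad M_f=I_f/\sigma_f^2 .$$

Clipping $f$ to $[-1,1]$ does not increase $I_f$. If $|f|\le1$, then $M_f\ge I_f$.

### 3.2 A One-Dimensional Variational Problem

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $\bar\Phi=1-\Phi$ and $U=\varphi\circ\Phi^{-1}$, and let $h$ be the binary entropy in nats. For $a,b>0$ with $a+b\le1$, define

$$\operatorname{Cap}(a,b)=4\Big(\int_a^{1-b}\frac{dp}{U(p)^2}\Big)^{-1}\in(0,\infty].$$

This is the least Dirichlet energy of a function on Gaussian space that equals $1$ with probability $a$ and $-1$ with probability $b$. For $0<\eta\le\frac12$ and $R\ge h(\eta)$, set

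$$\Lambda_\eta(R)=\min\big\{\operatorname{Cap}(a,b):\ -(1-\eta)\ln a-\eta\ln b\le R\big\}. \tag{1}$$

**Lemma 3.1.** *On $(h(\eta),\infty)$ the function $\Lambda_\eta$ is finite, decreasing and convex. Moreover $\Lambda_\eta(h(\eta))=\infty$, and*

$$\Lambda_\eta(R)\sim\frac{4U(\eta)^2}{R-h(\eta)}\quad(R\downarrow h(\eta)),\qquad \ln\Lambda_\eta(R)\sim-\frac R\eta\quad(R\to\infty).$$

Appendix A proves the lemma and identifies the minimizer.

## 4 Analytical results

### 4.1 Models, rates and learning task

The training set consists of $P$ independent pairs $(x^\mu,y^\mu)$. The input is uniform on the cube, and the label $y\in\{-1,1\}$ equals $1$ with probability $q_D(x)$. A real function $f$ *interpolates* if

$$y^\mu f(x^\mu)\ge1\qquad\text{for all }\mu.$$

Clipping preserves this property. We let $D,P\to\infty$, and "with high probability" means with probability tending to one. For a fixed integer $k\ge1$ we use the conditions

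$$(\mathrm L_k)\quad \frac{P}{D^{k-1}+\ln D}\to\infty,\qquad\qquad(\mathrm U_k)\quad\frac{P\ln P}{D^k}\to0 .$$

If $P\asymp D^\kappa$ and $k=\lceil\kappa\rceil$, then $(\mathrm L_k)$ holds, and so does $(\mathrm U_k)$ unless $\kappa$ is an integer.

A *model of rate $R$* is a sequence of sets $\mathcal F_D$ of real functions on the cube, with $|\mathcal F_D|\le e^{RP}$. It may depend on $q_D$ but not on the sample. For example, any network whose weights occupy $RP/\ln2$ bits has rate $R$. To cover real weights we also allow an arbitrary *prior* $\pi_D$, that is, a probability measure on functions chosen independently of the sample.

Let $I_\star(R)$ be the infimum of all $E$ such that some model of rate $R$ contains, with high probability, an interpolant with $I_f\le E$. Define $M_\star(R)$ in the same way, using $M_f$ and saturating interpolants, meaning those with values in $[-1,1]$.

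### 4.2 The universal law

**Theorem 4.1.** *Let $0<\eta\le\frac12$ and $R>h(\eta)$.*

*(a) Assume $(\mathrm L_k)$, and let $q_D$ be any functions with $\eta\le q_D\le1-\eta$. For every $E<k\Lambda_\eta(R)$ there is $c>0$ such that, for large $D$ and every prior, with probability at least $1-e^{-cP}$,*

$$\pi_D\{f:\ f\text{ interpolates and }I_f\le E\}<e^{-RP}. \tag{2}$$

*In particular, in a model of rate $R$, with high probability every interpolant has $I_f>E$.*

*(b) Assume $(\mathrm U_k)$ and $q_D\equiv1-\eta$. Then $I_\star(R)\le k\Lambda_\eta(R)$. If $(\mathrm L_k)$ also holds, then*

$$\boxed{I_\star(R)=k\,\Lambda_\eta(R).}$$

The last assertion in (a) follows from (2) with the uniform prior on $\mathcal F_D$. Part (a) covers any Boolean teacher whose labels are flipped with probability $\eta$. It concerns all interpolants at once, so the training algorithm is irrelevant.

### 4.3 The peak in a teacher-student setting

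Fix $r\ge0$. Let $u(x)=\sum_iw_ix_i\in\mathbb R^r$, where $\sum_iw_iw_i^\top=\mathrm{Id}$ and $\max_i|w_i|\to0$. The teacher produces

$$y=\operatorname{sign}\big(\zeta(u(x))+\xi\big),\qquad\xi\sim\mathcal N(0,1), \tag{3}$$

where $\zeta$ is a fixed $C^3$ function whose derivatives of orders one to three are bounded. With $u$ standard Gaussian and $q=\Phi(\zeta(u))$, define

$$R_c=\mathbb E\,h(q),\qquad\sigma_y^2=4\,\mathbb Eq\,(1-\mathbb Eq),\qquad B_k=\mathbb E\sqrt{k\,U(q)^2+|\nabla q|^2}.$$

For $k=1$, $B_k$ is the functional in Bobkov's isoperimetric inequality [17].

**Theorem 4.2.** *Assume (3), $(\mathrm L_k)$ and $(\mathrm U_k)$.*

*(a) If $R<R_c$, then with high probability a model of rate $R$ contains no interpolant. If $R>R_c$, then $I_\star(R)<\infty$.*

*(b) As $R\downarrow R_c$,*

$$\boxed{I_\star(R)\sim\frac{4B_k^2}{R-R_c},\qquad M_\star(R)\sim\frac{4B_k^2}{\sigma_y^2\,(R-R_c)}.}$$

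*The lower bounds hold for every prior, in the form (2).*

*(c) In a model of rate $R>R_c$, with high probability the sign of every interpolant has test error within $\sqrt{R-R_c}$ of $2\,\mathbb E[q(1-q)]$.*

For the noisy linear teacher $y=\operatorname{sign}(u+\sqrt\Delta\,\xi)$ considered in [2], a Gaussian integral gives

$$M_\star(R)\sim\frac2\pi\cdot\frac{1+k\Delta}{1+\Delta}\cdot\frac1{R-R_c}.$$

### 4.4 Sketch of the derivation

Under $(\mathrm L_k)$ there are too few polynomials of degree below $k$ for any bounded number of them to correlate with the label noise. We may therefore condition on such polynomials. Once we do, a function of bounded influence becomes, in the limit, a function of independent Gaussian variables. Each of these is a polynomial of degree at least $k$, and its squared gradient is charged at least $k$ times in $I_f$.

Let $p_\pm$ be the conditional probabilities that the output is $\pm1$. Fitting the data then costs $-q\ln p_+-(1-q)\ln p_-$ nats per example. Near the threshold this forces $p_+\approx q$ and $p_-\approx1-q$, which fixes the test error. It also leaves probability at most $R-R_c$ for the passage from $-1$ to $1$. Gaussian isoperimetry turns this thin layer into a large energy.

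The matching construction applies a fixed sigmoid to random polynomials of degree $k$.

## 5 Consequences for trained networks

**Unclipped outputs.** Fix $m>0$, and suppose that a pre-activation satisfies $y^\mu f(x^\mu)\ge m\sigma_f>0$. Applying Theorem 4.1 to the functions $f/(m\sigma_f)$ gives

$$M_f\ge m^2k\Lambda_\eta(R)-o(1).$$

As $R\downarrow h(\eta)$, either the BMD diverges or the normalized margin vanishes.

**Real weights.** Take any architecture with any distribution on its weights. Suppose that the interpolants have prior mass, or Gardner volume [18], at least $e^{-RP}$. Using (2) at a slightly larger rate shows that all but an exponentially small fraction of them have $I_f>E$, for any $E<k\Lambda_\eta(R)$.

**Training set size.** At fixed capacity per example, more data force more sensitivity. The minimum in Theorem 4.1(b) is a staircase in $\ln P/\ln D$, with a step of height $\Lambda_\eta(R)$ at each integer.

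**A transition in the form of memorization.** For unbiased random labels, let $z_0\approx0.612$ solve $\varphi(z)=2z\bar\Phi(z)$. Appendix A shows that for $\ln2<R\le-\ln\bar\Phi(z_0)$,

$$\Lambda_{1/2}(R)=\sqrt{\frac2\pi}\,\Big(\int_0^{\bar\Phi^{-1}(e^{-R})}e^{z^2/2}\,dz\Big)^{-1}.$$

In this range the optimal profile treats the two labels symmetrically. Above it, at about $1.89$ bits per example, the symmetry breaks. One label becomes the default, and the other is stored on a smaller set.

## 6 Discussion

The growth of the BMD near the interpolation threshold is forced by information and isoperimetry. No architecture, optimizer or regularizer can go below the curve (1) while keeping the rate and the margin fixed. This includes regularization by the BMD itself, which is suggested in [2]. Theorem 4.2 also identifies the property of the task that the peak measures, namely $B_k$.

The results have the following limits.

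- Capacity is measured by information rather than by the number of real parameters. A given architecture may begin to interpolate only at a rate above $R_c$, where the law gives a finite floor. We do not rederive the random feature curve of [2], or treat models that fail to interpolate.
- For a nonconstant teacher we obtain the exact asymptotics at the peak, but not the exact value at every $R$.
- For $P\asymp D^j$ with $j$ an integer and $q_D\equiv1-\eta$, we obtain only $j\Lambda_\eta\le I_\star\le(j+1)\Lambda_\eta$.
- The lower bound uses compactness and gives no speed of convergence in $D$. The optimal models are not computationally efficient.

---

# Supplemental Material

We use Bonami's inequality [16] throughout: a polynomial $p$ of degree at most $j$ on the cube satisfies $\|p\|_s\le(s-1)^{j/2}\|p\|_2$ for $s\ge2$.

## A Proof of Lemma 3.1

Put $A=-\ln\bar\Phi$ and $J(t)=\int_0^tdz/\varphi(z)$. Sampford's inequalities [19] state that $0<A''<1$ and that $A''$ is increasing. Hence the function

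$$\gamma=\ln(J'/A')=\ln(\bar\Phi/\varphi^2)$$

has a decreasing second derivative $\gamma''=2-A''\in(1,2)$. Its minimum is at the point $z_0>0$ of Section 5.

Substituting $a=\bar\Phi(s)$ and $b=\bar\Phi(t)$ gives $\Lambda_\eta=4/K$, where

$$K(R)=\max\{J(s)+J(t):\ (1-\eta)A(s)+\eta A(t)\le R\}.$$

At $R=h(\eta)$ the only admissible pair in (1) is $(1-\eta,\eta)$, so $\Lambda_\eta=\infty$. Now let $R>h(\eta)$, and define $t_\eta$ by $\bar\Phi(t_\eta)=\eta$. Taking $s=-t_\eta$ and $t$ slightly above $t_\eta$ shows that $K>0$. The constraint bounds $s$ and $t$ from above, and $J(-\infty)=-\infty$. So the maximum is attained, and the constraint is active there.

**The curve of maximizers.** Since $\eta\le\frac12$, we may exchange $s$ and $t$ to ensure $s\le t$. The Lagrange conditions are

$$e^{\gamma(s)}=(1-\eta)\lambda,\qquad e^{\gamma(t)}=\eta\lambda .$$

On $(z_0,\infty)$, $J$ is a strictly convex function of $A$, so a maximizer cannot have both coordinates there. Thus $s=s(t)$ is the unique solution in $(-\infty,z_0]$ of

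$$\gamma(s)=\gamma(t)+\ln\frac{1-\eta}\eta .$$

Positivity of $K$ means $s>-t$, and in particular $t>0$. Since $\gamma(-t)-\gamma(t)=\ln(\Phi(t)/\bar\Phi(t))$, the condition $s(t)>-t$ is equivalent to $t>t_\eta$.

Regard the objective $K$, the constraint value $R$ and $\lambda$ as functions of $t>t_\eta$ along this curve. They are continuous, and for $t\neq z_0$,

$$\dot s=\frac{\gamma'(t)}{\gamma'(s)},\qquad \dot K=\frac1{\varphi(t)}+\frac{\dot s}{\varphi(s)}=\lambda\dot R,\qquad \frac{\dot\lambda}\lambda=\gamma'(t).$$

**Convexity.** We show that $K$ is strictly increasing and $\lambda/K^2$ is nonincreasing. For $t<z_0$ this is clear, since $\dot s>0$ and $\dot\lambda<0$.

Let $t>z_0$. On either side of $z_0$, $(\gamma')^2$ has derivative $2\gamma''$ as a function of the level $\gamma$, and this derivative is larger on the left. Since $\gamma(s)\ge\gamma(t)$, it follows that $|\gamma'(s)|\ge\gamma'(t)$. Therefore $\dot s\ge-1$, and

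$$\dot K\ge\frac1{\varphi(t)}-\frac1{\varphi(s)}=\int_{-s}^t\frac{z\,dz}{\varphi(z)}\ge\frac{t-s}2\,K>0 .$$

The second inequality follows by pairing points symmetric about the positive midpoint $(t-s)/2$. We also have

$$2\gamma'(t)\le\gamma'(t)-\gamma'(s)\le2(t-s).$$

Hence $\dot\lambda/\lambda\le t-s\le2\dot K/K$, as required.

Each $R>h(\eta)$ therefore corresponds to exactly one point of the curve, and this point is the maximizer. The derivative $\Lambda_\eta'=-4\lambda/K^2$ is negative and nondecreasing. For $\eta=\frac12$ we have $s(t)=t$ exactly when $t\le z_0$, which gives the transition in Section 5.

**Asymptotics.** As $t\downarrow t_\eta$, we have $K\to0$ and $\lambda\to U(\eta)^{-2}$. This gives the first formula. For the second, every admissible pair has $a,b\ge e^{-R/\eta}$, while $a=\frac12$, $b=2^{(1-\eta)/\eta}e^{-R/\eta}$ is admissible for large $R$. Now use $U(p)\sim p\sqrt{2\ln(1/p)}$ as $p\to0$. ∎

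## B Gaussian representation of functions of bounded influence

Fix $D_n\to\infty$ and a nonprincipal ultrafilter. Limits in $n$ are taken along it. Loeb's construction [20] gives a probability space on which every $L^2$-bounded sequence $v_n:\{-1,1\}^{D_n}\to\mathbb R$ defines a random variable $v=[v_n]$. This assignment commutes with continuous functions of finitely many variables, and $\mathbb Ev=\lim\langle v_n\rangle$.

Let $W_j$ consist of the variables $[p_n]$ with $p_n$ homogeneous of degree $j$. By Bonami's inequality, its elements have all moments, and it is isometric to an ultraproduct of Hilbert spaces. So the $W_j$ are closed, mutually orthogonal subspaces of $L^2$.

Call the variables $[x_{i_n}]$ *coordinates*, and let $\mathcal J$ be the $\sigma$-algebra that they generate. Let $Z_1$ be the subspace of $W_1$ orthogonal to all coordinates. For $j\ge2$, let $Z_j$ be the subspace of $W_j$ orthogonal to all products $vv'$ with $v\in W_\ell$, $v'\in W_{j-\ell}$ and $0<\ell<j$.

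**Lemma B.1.** *The elements of all the spaces $Z_j$ are jointly centered Gaussian and independent of $\mathcal J$.*

*Proof.* Let $z=[z_n]\in Z_j$. For a homogeneous polynomial $p$, let $T_\ell(p)$ be the matrix with entries $\hat p_{A\cup C}\mathbf 1\{A\cap C=\emptyset\}$, indexed by rows $|A|=\deg p-\ell$ and columns $|C|=\ell$.

For homogeneous $p,p'$ of degrees $j-\ell$ and $\ell$, we have $\langle z_npp'\rangle=\hat p^\top T_\ell(z_n)\hat p'$. Choosing maximizing unit vectors for each $n$ gives

$$\lim\|T_\ell(z_n)\|_{\rm op}=0\quad(0<\ell<j),\qquad\lim\max_i\|\partial_iz_n\|_2=0. \tag{4}$$

For $j\ge2$ the second statement follows from the first, since $\|\partial_iz_n\|_2$ is the norm of a column of $T_1(z_n)$. For $j=1$ it is the definition of $Z_1$.

Let $v_n$ be $L^2$-bounded and homogeneous of degree at most $j$. Dropping the index $n$,

$$\sum_i\partial_iz\,\partial_iv=\sum_{S,S'}|S\cap S'|\,\hat z_S\hat v_{S'}\chi_{S\triangle S'} .$$

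The terms with $|S\cap S'|=j$ sum to $j\langle zv\rangle$. For $0<\ell<j$, those with $|S\cap S'|=\ell$ sum to

$$\ell\sum_{A\cap B=\emptyset}\big(T_\ell(z)T_\ell(v)^\top\big)_{A,B}\,\chi_{A\cup B}.$$

Each set arises as $A\cup B$ in at most $4^j$ ways, and $\|T_\ell(v)\|_F^2\le2^j\|v\|_2^2$. So this polynomial has $L^2$ norm at most $C_j\|T_\ell(z)\|_{\rm op}\|v\|_2$. By (4) and linearity, every $L^2$-bounded sequence $v_n$ of degree at most $j$ satisfies

$$\lim\Big\|\sum_i\partial_iz_n\,\partial_iv_n-j\langle z_nv_n\rangle\Big\|_2=0. \tag{5}$$

We conclude with characteristic functions, as in [21]. We have

$$j\langle ze^{\mathrm iv}\rangle=\sum_i\langle\partial_iz\,\partial_ie^{\mathrm iv}\rangle,\qquad |\partial_ie^{\mathrm iv}-\mathrm ie^{\mathrm iv}\partial_iv|\le(\partial_iv)^2 .$$

The total error from this substitution is at most

$$\sum_i\|\partial_iz\|_2\|\partial_iv\|_4^2\le j3^j\|v\|_2^2\max_i\|\partial_iz\|_2,$$

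which vanishes by (4). By (5), the limit variables satisfy $\mathbb E[ze^{\mathrm iv}]=\mathrm i\,\mathbb E[zv]\,\mathbb Ee^{\mathrm iv}$.

Take $v=\tau z+v_0$, with $v_0\in W_0\oplus\dots\oplus W_j$ orthogonal to $z$. Solving the resulting differential equation in $\tau$ gives

$$\mathbb Ee^{\mathrm i(z+v_0)}=e^{-\mathbb Ez^2/2}\,\mathbb Ee^{\mathrm iv_0}.$$

Apply this repeatedly, starting from the highest degree, to a finite sum of elements of the $Z_j$ plus a linear combination of coordinates. The joint characteristic function factors as claimed. ∎

Choose an orthonormal basis of each $Z_j$. Denote the union by $(g_a)$, and give $g_a\in Z_j$ the *grade* $d_a=j$. The Hermite polynomial $\mathrm{He}_m(g)$ has weight $\sum_am_ad_a$. Let $V_j$ be the closed span of the products $\omega\,\mathrm{He}_m(g)$ of weight at most $j$, with $\omega$ bounded and $\mathcal J$-measurable.

**Lemma B.2.** *$W_j\subseteq V_j$ for every $j$.*

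*Proof.* The cases $j=0,1$ follow from the definitions. Let $j\ge2$ and argue by induction.

Take $v\in W_\ell$ and $v'\in W_{j-\ell}$ with $0<\ell<j$. Let $T=\omega\,\mathrm{He}_m(g)$ have weight above $j$. Then $\mathbb E[pp'T]=0$ whenever $p$ and $p'$ are spanning elements of $V_\ell$ and $V_{j-\ell}$. Since $pT\in L^2$, we may replace $p'$ by $v'$. Since $v'T\in L^2$, we may then replace $p$ by $v$. The product $vv'$ is square integrable and measurable with respect to $\mathcal J$ and $g$, so $vv'\in V_j$.

Also $vv'\in W_0\oplus\dots\oplus W_j$, so by induction its projection on $W_j$ lies in $V_j$. These projections and $Z_j$ span a dense subspace of $W_j$. ∎

**Proposition B.3.** *Let $|f_n|\le1$, $\sup_nI_{f_n}<\infty$ and $F=[f_n]$. Conditionally on $\mathcal J$, $F$ is a Sobolev function of countably many $g_a$, and*

$$\mathbb E\sum_ad_a\Big(\frac{\partial F}{\partial g_a}\Big)^2\le\lim I_{f_n}. \tag{6}$$

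*Proof.* Truncating $f_n$ at degree $j$ and using Lemma B.2 gives

$$\operatorname{dist}(F,V_j)^2\le\lim\sum_{|S|>j}(\hat f_n)_S^2 .$$

Summing over $j\ge0$ yields $\sum_j\operatorname{dist}(F,V_j)^2\le\lim I_{f_n}$. In particular, $F$ has an expansion $\sum_mF_m\mathrm{He}_m(g)$ in normalized Hermite polynomials with $\mathcal J$-measurable coefficients. The sum of squared distances equals $\sum_m(\sum_am_ad_a)\,\mathbb EF_m^2$, which is the left side of (6). ∎

## C The information cost of interpolation

Assume $(\mathrm L_k)$. For the teacher (3), the limits of the components of $u$ are orthonormal elements of $Z_1$, and we include them in the basis $(g_a)$. For Theorem 4.1 we take $r=0$.

Let $\mathcal S$ be generated by $\mathcal J$, $u$ and the $g_a$ of grade below $k$. Write $z$ for the remaining basis variables. They are independent of $\mathcal S$ and have grade at least $k$. Thus (6) implies

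$$\mathbb E\big[|\nabla_uF|^2+k|\nabla_zF|^2\big]\le\lim I_{f_n}. \tag{7}$$

Let $q=[q_{D_n}]$. For $F=[f_n]$ with $|f_n|\le1$, define

$$p_\pm=\mathbb P(F=\pm1\mid\mathcal S,q),\qquad\mathcal R(F)=\mathbb E\big[-q\ln p_+-(1-q)\ln p_-\big].$$

**Proposition C.1.** *Let $\mathcal A_D$ be Borel sets of $[-1,1]$-valued functions, and let $R<R'$. Suppose that $\mathcal R([f_n])>R'$ for all sequences $D_n\to\infty$ and $f_n\in\mathcal A_{D_n}$. Then there is $c>0$ such that, for large $D$ and every prior, with probability at least $1-e^{-cP}$,*

$$\pi_D\{f\in\mathcal A_D:\ f\text{ interpolates}\}<e^{-RP}.$$

*Proof.* Let $\mathcal P_D$ consist of the coordinates $x_i$, the components of $u$, and the polynomials of degree below $k$ with $L^2$ norm at most one. Let $\mathcal T_{D,m}$ be the set of tests

$$\psi(x,y)=\Theta_y\big(q_D(x),\tanh p_1(x),\dots,\tanh p_m(x)\big),\qquad p_i\in\mathcal P_D,$$

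where $\Theta_\pm:[-1,1]^{m+1}\to[-m,m]$ are $m$-Lipschitz. These sets increase with $m$. With expectations over a fresh example, put

$$Y(f,\psi)=\mathbb E\big[e^\psi\mathbf 1\{yf(x)=1\}\big],\qquad\mathcal K(f,\psi)=\mathbb E\psi+1-Y(f,\psi).$$

**Tests of bounded complexity suffice.** We claim that there is $m$ such that, for large $D$, every $f\in\mathcal A_D$ has a test $\psi\in\mathcal T_{D,m}$ with $\mathcal K(f,\psi)>R'$.

Otherwise there are $D_n\ge n$ and $f_n\in\mathcal A_{D_n}$ with $\mathcal K(f_n,\cdot)\le R'$ on $\mathcal T_{D_n,n}$. Let $F=[f_n]$. The indicator of $\{1\}$ is a decreasing limit of continuous functions, so passing to the limit gives

$$1+\mathbb E\big[q(\psi_+-e^{\psi_+}p_+)+(1-q)(\psi_--e^{\psi_-}p_-)\big]\le R'. \tag{8}$$

Here $\psi_\pm$ are any Lipschitz functions of $q$ and of the hyperbolic tangents of finitely many generators of $\mathcal S$. By bounded approximation in probability, (8) extends to all bounded $\sigma(\mathcal S,q)$-measurable $\psi_\pm$.

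Take $\psi_\pm=\min(-\ln p_\pm,L)$, so that $e^{\psi_\pm}p_\pm\le1$, and let $L\to\infty$. This gives $\mathcal R(F)\le R'$, a contradiction.

**The tests do not overfit.** Fix this $m$ and $0<\varepsilon<(R'-R)/3$. On $\mathcal T_{D,m}$, the map $\mathcal K(f,\cdot)$ is $(1+e^m)$-Lipschitz for the population $L^1$ distance. Take a uniform net of the functions $\Theta_\pm$ and an $L^2$ net of $\mathcal P_D$. This produces a finite set $\mathcal N\subset\mathcal T_{D,m}$ with

$$\ln|\mathcal N|\le C(D^{k-1}+\ln D)=o(P),$$

such that each $f\in\mathcal A_D$ has a test $\psi_f\in\mathcal N$ with $\mathcal K(f,\psi_f)\ge R'-\varepsilon$. We choose the first such test in a fixed ordering.

By Hoeffding's inequality and a union bound, outside an event of probability $e^{-c'P}$,

$$\sum_\mu\psi(x^\mu,y^\mu)\ge P(\mathbb E\psi-\varepsilon)\qquad\text{for all }\psi\in\mathcal N. \tag{9}$$

**Change of measure.** As in PAC-Bayesian arguments, we integrate an exponential statistic against the prior. With $Y_f=Y(f,\psi_f)$, set

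$$L_f=\prod_\mu e^{\psi_f(x^\mu,y^\mu)+1-Y_f}\,\mathbf 1\{y^\mu f(x^\mu)=1\}.$$

Then $\mathbb EL_f=(Y_fe^{1-Y_f})^P\le1$. By Markov's inequality, $\int_{\mathcal A_D}L_f\,d\pi_D\le e^{\varepsilon P}$ with probability at least $1-e^{-\varepsilon P}$.

On the event (9), every interpolant in $\mathcal A_D$ has $L_f\ge e^{(R'-2\varepsilon)P}$. Their total prior mass is therefore at most $e^{-(R'-3\varepsilon)P}<e^{-RP}$. ∎

## D Construction of optimal models

We use Shannon's random coding method for the teacher (3). The case $q_D\equiv1-\eta$ corresponds to constant $\zeta$.

**Proposition D.1.** *Assume $(\mathrm U_k)$. Let $\Psi:\mathbb R^r\times\mathbb R\to[-1,1]$ be $C^2$ with bounded first and second derivatives. Suppose that $\Psi=1$ for $z\le-s(u)$ and $\Psi=-1$ for $z\ge t(u)$, where $s$ and $t$ are Lipschitz. With $(u,z)$ standard Gaussian and $A=-\ln\bar\Phi$, put*

$$\mathcal E=\mathbb E\big[|\nabla_u\Psi|^2+k(\partial_z\Psi)^2\big],\qquad R_0=\mathbb E\big[qA(s)+(1-q)A(t)\big].$$

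*For all $R>R_0$ and $\varepsilon>0$, some model of rate $R$ contains an interpolant with high probability, and for large $D$ all its members satisfy*

$$|f|\le1,\qquad I_f\le\mathcal E+\varepsilon,\qquad\sigma_f^2\ge\operatorname{Var}\Psi-\varepsilon. \tag{10}$$

*Proof.* Let $N=\binom Dk$ and $\theta\sim\mathcal N(0,\mathrm{Id}_N/N)$. Define

$$z_\theta=\sum_{|S|=k}\theta_S\chi_S,\qquad f_\theta=\Psi(u,z_\theta).$$

The model consists of $\lfloor e^{RP}\rfloor$ independent copies of $f_\theta$.

**Mean influence.** For each $x$, $z_\theta(x)$ is standard Gaussian. So $(u,z_\theta)$ converges in law to a standard Gaussian vector. Taylor's formula gives

$$\partial_if_\theta=\nabla_u\Psi\cdot w_i+\partial_z\Psi\,\partial_iz_\theta+O\big(|w_i|^2+(\partial_iz_\theta)^2\big).$$

For fixed $x$, the Gaussian vector $(\partial_iz_\theta)_i$ has variances $k/D$ and covariances $\pm\frac{k(k-1)}{D(D-1)}$. Its covariance matrix has trace $k$ and norm at most $k^2/D$. Hence $\sum_i(\partial_iz_\theta)^2\to k$ and $\sum_iw_i\partial_iz_\theta\to0$ in $L^2$. The mean squares of the remainders sum to $o(1)$. Therefore $\mathbb E_\theta I_{f_\theta}\to\mathcal E$.

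**All members satisfy (10).** Write $\partial_if_\theta$ as the scalar product of $(w_i,\partial_iz_\theta)$ with an average of $\nabla\Psi$ along a segment. If $x^{(i)}$ denotes $x$ with coordinate $i$ flipped, this gives

$$|\partial_i(f_\theta-f_{\theta'})|\le C|\partial_iz_{\theta-\theta'}|+C\big(|w_i|+|\partial_iz_{\theta'}|\big)\big(|z_{\theta-\theta'}(x)|+|z_{\theta-\theta'}(x^{(i)})|\big).$$

Square, average and sum over $i$. The Cauchy–Schwarz and Bonami inequalities yield

$$\big|I_{f_\theta}^{1/2}-I_{f_{\theta'}}^{1/2}\big|\le C(1+|\theta'|)\,|\theta-\theta'|. \tag{11}$$

By Markov's inequality and concentration of $|\theta|$, the set $\mathcal G=\{|\theta'|\le2,\ I_{f_{\theta'}}\le\mathcal E+\varepsilon/2\}$ has probability bounded away from zero. Gaussian concentration [22] states that

$$\mathbb P(\mathcal G)\,\mathbb P\big(\operatorname{dist}(\theta,\mathcal G)\ge\delta\big)\le e^{-N\delta^2/4}.$$

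With (11), this gives $\mathbb P(I_{f_\theta}>\mathcal E+\varepsilon)\le e^{-cN}$.

The quantities $\langle f_\theta\rangle$ and $\langle f_\theta^2\rangle$ are $C$-Lipschitz in $\theta$, and their means tend to $\mathbb E\Psi$ and $\mathbb E\Psi^2$. So the variance bound also fails with probability at most $e^{-cN}$. Since $P=o(N)$, a union bound gives (10) for all members.

**Some member interpolates.** Given the inputs, $(z_\theta(x^\mu))_\mu$ is Gaussian with covariance $G_{\mu\nu}=X_\mu\cdot X_\nu/N$, where $X_\mu=(\chi_S(x^\mu))_{|S|=k}$.

We use [23, Theorem 5.62]. For $P\le N$ independent isotropic vectors of norm $\sqrt N$, it states that

$$\mathbb E\|G-\mathrm{Id}\|_{\rm op}\le C\sqrt{\frac{\mathfrak m\ln P}N},\qquad\mathfrak m=\mathbb E\max_\mu\sum_{\nu\ne\mu}\frac{(X_\mu\cdot X_\nu)^2}N .$$

Given $x^\mu$, the summands are independent, with mean one and second moment at most $9^k$. Bounding the maximal deviation by the square root of the sum of squared deviations gives $\mathfrak m\le(1+3^k)P$. By $(\mathrm U_k)$, for each fixed $\delta\in(0,\frac12)$ we have $G\succeq(1-\delta)\mathrm{Id}$ with high probability.

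On this event the Gaussian vector can be written as $\sqrt{1-\delta}\,g+v$, with $g$ standard and $v$ independent of $g$. Each $v_\mu$ has law $\mathcal N(0,\delta)$. Condition on $v$ and apply Jensen's inequality to obtain

$$\mathbb P_\theta(f_\theta\text{ interpolates})\ge\exp\Big(-\sum_\mu c_\delta(u(x^\mu),y^\mu)\Big).$$

Here

$$c_\delta(u,1)=\mathbb E_\xi A\Big(\frac{s(u)+\sqrt\delta\,\xi}{\sqrt{1-\delta}}\Big),\qquad\xi\sim\mathcal N(0,1),$$

and $c_\delta(u,-1)$ is defined with $t$ in place of $s$.

These functions are continuous and $O(1+|u|^2)$, uniformly in $\delta$, and $u(x)$ has bounded fourth moments. So the empirical mean of $c_\delta$ converges in probability to a constant, which tends to $R_0$ as $\delta\to0$.

Thus for some $R_1<R$, with high probability over the data, each member interpolates with probability at least $e^{-R_1P}$. The probability that none does is at most $\exp(-\lfloor e^{RP}\rfloor e^{-R_1P})\to0$. Fubini's theorem gives a deterministic model with the required properties. ∎

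## E Proofs of the main theorems

Let $G$ be a Sobolev function of finitely or countably many standard Gaussian variables, and let $m(v)=\mathbb P(G>v)$. We use two standard facts. First, $\nabla G=0$ almost everywhere on each level set of $G$. Second, the Gaussian isoperimetric inequality and the coarea formula [17, 24] give, for Borel $\chi\ge0$,

$$\mathbb E\big[\chi(G)|\nabla G|\big]\ge\int\chi(v)\,U(m(v))\,dv. \tag{12}$$

The following consequence is also classical.

**Lemma E.1.** *If $|G|\le1$, $\mathbb P(G=1)=a>0$ and $\mathbb P(G=-1)=b>0$, then $\mathbb E|\nabla G|^2\ge\operatorname{Cap}(a,b)$.*

*Proof.* Take $\chi=1/U(m)$ at the points of $(-1,1)$ that are not atoms of the law of $G$, and $\chi=0$ elsewhere. The right side of (12) equals $2$. The map $m$ sends the law of $G$, restricted to these points, to a measure dominated by Lebesgue measure on $[a,1-b]$. So $\mathbb E\chi(G)^2\le\int_a^{1-b}U^{-2}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

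### E.1 Proof of Theorem 4.1

**Part (a).** By clipping, we may assume that the prior is supported on $[-1,1]$-valued functions. Choose $R'>R$ with $k\Lambda_\eta(R')>E$. We apply Proposition C.1 to $\mathcal A_D=\{I_f\le E\}$. Suppose, for a contradiction, that a limit $F$ of such functions has $\mathcal R(F)\le R'$.

Then $p_\pm>0$ almost surely. Define

$$a=\mathbb E[\max(p_+,p_-)\mid\mathcal S],\qquad b=\mathbb E[\min(p_+,p_-)\mid\mathcal S],\qquad R_{\mathcal S}=-(1-\eta)\ln a-\eta\ln b .$$

Since $\eta\le q\le1-\eta$,

$$-q\ln p_+-(1-q)\ln p_-\ge-(1-\eta)\ln\max(p_+,p_-)-\eta\ln\min(p_+,p_-).$$

The conditional Jensen inequality then gives $\mathbb ER_{\mathcal S}\le R'$.

Let $a'=\mathbb P(F=1\mid\mathcal S)$ and $b'=\mathbb P(F=-1\mid\mathcal S)$. Then $a'+b'=a+b$ and $|a'-b'|\le a-b$. So the intervals $[a',1-b']$ and $[a,1-b]$ have equal length, and the center of the second is at least as far from $\frac12$. Since $U$ is concave and symmetric about $\frac12$, the function $U^{-2}$ is convex and symmetric. Hence $\operatorname{Cap}(a',b')\ge\operatorname{Cap}(a,b)$.

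Now use (7), then Lemma E.1 conditionally on $\mathcal S$, and finally Lemma 3.1:

$$E\ge k\,\mathbb E|\nabla_zF|^2\ge k\,\mathbb E\operatorname{Cap}(a',b')\ge k\,\mathbb E\Lambda_\eta(R_{\mathcal S})\ge k\Lambda_\eta(R').$$

This contradicts the choice of $R'$.

**Part (b).** Take $h(\eta)<R'<R$, and let $(s,t)$ be the maximizer of Appendix A at $R'$. Define $\Psi=1$ on $(-\infty,-s]$, $\Psi=-1$ on $[t,\infty)$, and

$$\Psi(z)=1-2\,\frac{J(s)+J(z)}{J(s)+J(t)}\qquad(-s\le z\le t).$$

Then $\mathbb E\Psi'^2=4/(J(s)+J(t))=\Lambda_\eta(R')$. Convolution with a smooth kernel of small support changes $s$, $t$ and this energy by arbitrarily little. Proposition D.1 therefore gives $I_\star(R)\le k\Lambda_\eta(R')$. Let $R'\uparrow R$. ∎

### E.2 Proof of Theorem 4.2

Here $q=\Phi(\zeta(u))$ is $\mathcal S$-measurable. Put $\nu=\sqrt{k+|\nabla\zeta|^2}$, so that $B_k=\mathbb E[\nu\varphi(\zeta)]$.

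**Limits near the threshold.** For a limit $F$, let $p_0=1-p_+-p_-$. Then

$$\mathcal R(F)-R_c=\mathbb E\,\mathrm{KL}\big((q,1-q,0)\,\|\,(p_+,p_-,p_0)\big)\ge0 .$$

Proposition C.1, applied to all $[-1,1]$-valued functions, gives the first half of (a).

Suppose that $\mathcal R(F)\le R_c+\rho$. Let $\tau$ be the total variation distance between the two probability vectors above. The log-sum inequality gives $\mathrm{KL}\ge-\ln(1-p_0)\ge p_0$. Together with Pinsker's inequality, this yields

$$\mathbb P(|F|<1)\le\rho,\qquad\mathbb E\tau^2\le\rho/2. \tag{13}$$

For $-1<v<1$ we also have

$$|\mathbb P(F>v\mid\mathcal S)-q|\le\tau,\qquad|\mathbb E[F\mid\mathcal S]-(2q-1)|\le2\tau. \tag{14}$$

**Test error.** The limit of the test errors of $\operatorname{sign}f_n$ lies between

$$\mathbb E[qp_-+(1-q)p_+]\qquad\text{and}\qquad1-\mathbb E[qp_++(1-q)p_-].$$

Both numbers are within $\mathbb E\tau\le\sqrt{\rho/2}$ of $2\mathbb E[q(1-q)]$. Take $\rho=\frac32(R-R_c)$ and $R'=R_c+\rho$, and apply Proposition C.1 to the functions that violate (c). This proves (c).

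**Lower bounds in (b).** Suppose also that the influences $I_{f_n}$ are bounded, and let $I=\lim I_{f_n}$. The gradient of $F$ vanishes on $\{|F|=1\}$. By (7), (13) and the Cauchy–Schwarz inequality,

$$\sqrt{\rho I}\ \ge\ \mathbb E\sqrt{|\nabla_uF|^2+k|\nabla_zF|^2}\ \ge\ \mathbb E[\alpha\cdot\nabla_uF]+\mathbb E\Big[\frac k\nu|\nabla_zF|\Big],$$

where $\alpha=\nabla\zeta/\nu$. The last step uses $|\alpha|^2+k/\nu^2=1$.

For the first term, integrate by parts in $u$, use (14), and integrate by parts again:

$$\mathbb E[\alpha\cdot\nabla_uF]=\mathbb E\big[F\,(u\cdot\alpha-\operatorname{div}\alpha)\big]=2\,\mathbb E\Big[\frac{\varphi(\zeta)|\nabla\zeta|^2}\nu\Big]+O(\sqrt\rho).$$

For the second term, apply (12) conditionally on $\mathcal S$. By (13), (14) and the uniform continuity of $U$,

$$\mathbb E\Big[\frac k\nu|\nabla_zF|\Big]\ge\mathbb E\Big[\frac k\nu\int_{-1}^1U\big(\mathbb P(F>v\mid\mathcal S)\big)dv\Big]=2\,\mathbb E\Big[\frac{k\varphi(\zeta)}\nu\Big]+o(1).$$

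The errors vanish as $\rho\to0$, uniformly in $F$. Adding the two terms, and using (14) for the variance, gives

$$\rho I\ge4B_k^2-o(1),\qquad\lim\sigma_{f_n}^2\le1-(\mathbb EF)^2\le\sigma_y^2+o(1). \tag{15}$$

Fix $\varepsilon\in(0,1)$, and put $\rho=(R-R_c)/(1-\varepsilon)$ and $R'=R_c+\rho$. For $R$ close to $R_c$, (15) verifies the hypothesis of Proposition C.1 for both

$$\Big\{I_f\le(1-\varepsilon)\frac{4B_k^2}\rho\Big\}\qquad\text{and}\qquad\Big\{I_f\le(1-\varepsilon)\frac{4B_k^2}{\sigma_y^2\rho}\,\sigma_f^2\Big\}.$$

Letting $R\downarrow R_c$ and then $\varepsilon\to0$ proves the two lower bounds.

**Upper bounds in (b).** Let $\chi$ be smooth and nondecreasing, with $\chi(v)=\operatorname{sign}v$ for $|v|\ge1$ and $\int\chi'^2\le2+\varepsilon$. Apply Proposition D.1 with

$$\Psi(u,z)=\chi\Big(\frac{\zeta(u)-z}{\delta\,\nu(u)}\Big),\qquad s=-\zeta+\delta\nu,\qquad t=\zeta+\delta\nu .$$

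Our assumptions on $\zeta$ give the required bounds on derivatives. Since $qA'(-\zeta)=(1-q)A'(\zeta)=\varphi(\zeta)$ and $0<A''<1$,

$$R_0=R_c+2\delta B_k+O(\delta^2).$$

Let $v$ be the argument of $\chi$. On $|v|\le1$ we have $|\nabla_uv|^2+k(\partial_zv)^2=\delta^{-2}+O(\delta^{-1})$. Changing variables from $z$ to $v$ gives

$$\mathcal E\le(2+\varepsilon)\,B_k/\delta+O(1).$$

As $\delta\to0$, $\Psi$ tends to $\operatorname{sign}(\zeta-z)$, so $\operatorname{Var}\Psi\to\sigma_y^2$.

Choose $\delta=(1-\varepsilon)(R-R_c)/(2B_k)$. Then $R_0<R$ for $R$ close to $R_c$, and

$$\limsup_{R\downarrow R_c}\,(R-R_c)\,I_\star(R)\le\frac{2(2+\varepsilon)}{1-\varepsilon}\,B_k^2 .$$

By (10), the same bound divided by $\sigma_y^2$ holds for $M_\star$. Letting $\varepsilon\to0$ completes (b). Finally, $I_\star$ is nonincreasing, so it is finite at every $R>R_c$. This is the second half of (a). ∎
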